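# Axiomatization of diversification quotient without a pre-specified risk measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known axioms for the diversification quotient (DQ) refer to a risk measure supplied in advance. Han, Lin and Zhao (2025) ask whether this input can be removed. We answer positively in their law-invariant setting. Six axioms on the index alone characterize DQs based on monetary and positively homogeneous risk measures, and the index determines its risk measure up to one scalar. We then single out the three DQs used in practice, again without naming a risk measure or a confidence level. Linearity under mixtures of dependence structures, with normalization on comonotonic portfolios, forces Value at Risk (VaR). Min-stability in convex order and irrelevance of rare gains force Expected Shortfall (ES). Linearity and max-stability force expectiles. The last two results use a normalization on single assets and identify DQ up to an increasing transformation.

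## 1 Introduction

A diversification index summarizes how much a portfolio gains from pooling its assets. The diversification quotient (DQ) of Han, Lin and Wang (2025) measures this gain through the level parameter of a class of risk measures. Its versions based on Value at Risk (VaR), Expected Shortfall (ES) and expectiles are studied by Han, Lin and Wang (2023) and Han, Lin, Wang and Wang (2024). Their empirical estimators are studied by Han, Lin and Zhao (2025).

The main argument for DQ over the diversification ratio (DR) is its axiomatic foundation. However, three of the six axioms of Han, Lin and Wang (2025) are stated in terms of a given risk measure, and their preference-based variant likewise starts from a given ranking of risks. These results do not explain why an index should involve a risk measure at all, or why it should be VaR, ES or an expectile. Han, Lin and Zhao (2025, Section 9) therefore pose the problem of characterizing DQ with no pre-specified risk measure.

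We first solve this problem under law invariance, which is the standing assumption of that paper (Theorem 1). The central axiom says that two sub-portfolios with the same total loss are ranked consistently, whatever else is held. A risk measure, and the rule of adding stand-alone capitals, are then consequences of the axioms. The risk measure is unique up to affine combination with the mean (Proposition 2).

We next ask which properties select a particular DQ. When the marginal distributions are known and two dependence models compete, the models can be mixed, or replaced by their infimum or supremum in convex order. Compatibility with these three operations, with side conditions stated below, leads to VaR (Theorem 2), ES (Theorem 3) and expectiles (Theorem 4). In each case the confidence level is an output. To our knowledge, these are the first characterizations of the three indices.

Several ideas come from earlier work. Our central axiom adapts subgroup consistency from inequality and poverty measurement (Shorrocks, 1984; Foster and Shorrocks, 1991). Our rationality, normalization and continuity axioms are modelled on those of Han, Lin and Wang (2025). Once the risk measure is found, we pass to a parametric class as they and Cherny and Madan (2009) do. Koumou and Dionne (2022) propose other axioms for diversification, without a characterization. For functionals of a single loss, VaR, ES and expectiles are characterized by Chambers (2009), Wang and Zitikis (2021) and Ziegel (2016). Max- and min-stability of such functionals are studied by Mao, Wang and Wu (2022), Kupper and Zapata (2024) and Chambers et al. (2024). Those results do not apply directly here, since an index is location invariant and our stability axioms only compare portfolios with identical marginals.

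Section 2 fixes notation, and Section 3 gives the general characterization. Section 4 treats VaR and ES, Section 5 examines other indices, and Section 6 concludes. Appendix A treats expectiles. The proofs for Sections 3 and 4 are in Appendix B.

## 2 Definitions and preliminary conclusions

The probability space is atomless. An *asset* is a loss $X\in L^\infty$, with norm $\|X\|$. It is *continuous* if its distribution has no atoms. A *portfolio* is a vector $\mathbf X=(X_1,\dots,X_n)$ of any length $n\ge1$, with total $S(\mathbf X)=\sum_iX_i$. Concatenation is written $(\mathbf X,\mathbf Y)$. A *hedge* is a portfolio with constant total, such as $(X,-X)$. An *index* is a map $D$ from portfolios to $[0,\infty]$.

A risk measure $\phi:L^\infty\to\mathbb R$ is *MCP* if it is monotone, constant additive and positively homogeneous. It is *coherent* if it is also subadditive. A law-invariant MCP risk measure is 1-Lipschitz and increasing in the usual stochastic order $\le_{\rm st}$. We use the small-$\alpha$ convention
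$$\mathrm{VaR}_\alpha(X)=\inf\{x:\mathbb P(X\le x)\ge1-\alpha\},\qquad \mathrm{ES}_\alpha(X)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u(X)\,\mathrm du .$$
Subscripts $\alpha-$ and $\alpha+$ denote one-sided limits in the level. Every asset equals $\mathrm{VaR}_U(X)$ for some $U$ uniform on $(0,1)$.

**Definition 1** (Han, Lin and Wang, 2025). Let $\rho=(\rho_\beta)_{\beta\in(0,\bar\alpha)}$ be a class of risk measures decreasing in $\beta$, and let $\alpha\in(0,\bar\alpha)$. With $\inf\varnothing=\bar\alpha$,
$$\mathrm{DQ}^\rho_\alpha(\mathbf X)=\frac1\alpha\inf\Big\{\beta:\rho_\beta(S(\mathbf X))\le\sum_i\rho_\alpha(X_i)\Big\}.$$

We call $(\rho,\alpha)$ *admissible* if every $\rho_\beta$ is law invariant and MCP, and $\rho_\alpha(X)>\mathbb E[X]$ for at least one $X$. The last condition only excludes risk measures that never charge more than the mean. VaR and ES are admissible for $\alpha\in(0,1)$, and expectiles for $\alpha\in(0,1/2)$.

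Put $K_Y(u)=\int_0^u\mathrm{VaR}_v(Y)\,\mathrm dv$, a concave function on $[0,1]$. The increasing convex order $Y\le_{\rm icx}Y'$ means $K_Y\le K_{Y'}$. The convex order $\le_{\rm cx}$ also requires equal means. The infimum and supremum of two distributions in $\le_{\rm icx}$ are given by
$$K_{Y\wedge Y'}=\min\{K_Y,K_{Y'}\},\qquad \mathbb E[(Y\vee Y'-x)_+]=\max\{\mathbb E[(Y-x)_+],\mathbb E[(Y'-x)_+]\};$$
see Müller and Scarsini (2006). The symbols $\wedge$ and $\vee$ always have this meaning.

We use two classical results. By Strassen (1965), if $Y\le_{\rm cx}Y'$, then the two distributions have a coupling with $\mathbb E[Y'\mid Y]=Y$. By Kwapień (1984) and Ber, Borst and Sukochev (2021), every mean-zero $f\in L^\infty[0,1]$ equals $h\circ\tau-h$ with $\tau$ measure preserving and $\|h\|\le2\|f\|$. Applied to a quantile function, the second result gives the following.

**Lemma 1.** *If $Z\in L^\infty$ has mean zero, then $Z=A-B$ for assets $A\overset{\rm d}=B$ with $\|B\|\le2\|Z\|$.*

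## 3 Characterization of DQ

Write $\mathbf X\preceq\mathbf Y$ if $D(\mathbf X,\mathbf W)\le D(\mathbf Y,\mathbf W)$ for every portfolio $\mathbf W$. Since small values mean good diversification, this says that replacing $\mathbf Y$ by $\mathbf X$ never hurts.

- **[I] Invariance.** $D(\mathbf X)$ depends only on the joint distribution of $\mathbf X$ and not on the order of the assets. Also $D(\lambda\mathbf X+\mathbf c)=D(\mathbf X)$ for $\lambda>0$ and $\mathbf c\in\mathbb R^n$.
- **[S] Splitting.** Replacing an asset $X$ by the two assets $\lambda X$ and $(1-\lambda)X$, with $\lambda\in[0,1]$, leaves $D$ unchanged.
- **[SC] Sub-portfolio consistency.** If $S(\mathbf X)=S(\mathbf Y)$, then $\mathbf X\preceq\mathbf Y$ or $\mathbf Y\preceq\mathbf X$.
- **[R] Rationality.** There is a hedge $\mathbf H$ such that $D(\mathbf X,\mathbf H)\le D(\mathbf Y)$ whenever $\mathbf X$ and $\mathbf Y$ have the same length, $X_i\ge_{\rm st}Y_i$ for all $i$, and $S(\mathbf X)\le S(\mathbf Y)+1$.
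- **[N] Normalization.** $D(0)=0$, and $D(X)\le1$ for every single asset. If $\mathbf X\preceq S(\mathbf X)$ fails, then $D(\mathbf X)\ge1$, with strict inequality when $\mathbf X$ is a hedge.
- **[C] Continuity.** $\liminf_{\varepsilon\downarrow0}D(\mathbf X,\varepsilon\mathbf W)\ge D(\mathbf X)$ for all $\mathbf X$ and $\mathbf W$.

Axiom [SC] forbids reversals between two ways of composing the same total loss. In [R], the portfolio $\mathbf X$ has riskier components than $\mathbf Y$ but loses at most one unit more in total. The axiom asks that some fixed hedge always makes up for that unit. Without the unit of slack, the hypotheses would force identical marginals and totals. In [N], a portfolio that can be worse than its own total, held as one asset, counts as undiversified.

We call an index *regular* if it satisfies these six axioms.

**Theorem 1.** *An index $D$ is regular if and only if $D=\mathrm{DQ}^\rho_\alpha$ for an admissible pair $(\rho,\alpha)$.*

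Coherence can also be read from the index.

**Proposition 1.** *The class $\rho$ in Theorem 1 can be chosen coherent if and only if, for all portfolios,*
$$\mathbf X\preceq S(\mathbf X)\quad\text{and}\quad D(\mathbf X,\mathbf Y)\le\max\{D(\mathbf X),D(\mathbf Y)\}.$$

Replacing each $\rho_\beta$ by $\lambda\rho_\beta+(1-\lambda)\mathbb E$, with $\lambda>0$, does not change DQ. This is the only ambiguity at the levels corresponding to index values up to one.

**Proposition 2.** *Suppose $\mathrm{DQ}^\rho_\alpha=\mathrm{DQ}^{\rho'}_{\alpha'}\not\equiv0$ for two admissible pairs. Then there is $\lambda>0$ such that*
$$\rho_\alpha-\mathbb E=\lambda(\rho'_{\alpha'}-\mathbb E),\qquad \rho_{p\alpha+}-\mathbb E=\lambda(\rho'_{p\alpha'+}-\mathbb E)\quad\text{for all }p\in(0,1).$$

## 4 DQ based on VaR and ES

In the next three axioms, $\mathbf X$, $\mathbf Y$ and $\mathbf W$ have the same marginal distributions, so they differ only in dependence.

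- **[Mix]** $D$ is finite. If the distribution of $\mathbf W$ is the mixture $pF_{\mathbf X}+(1-p)F_{\mathbf Y}$, then $D(\mathbf W)=pD(\mathbf X)+(1-p)D(\mathbf Y)$.
- **[Min]** If $S(\mathbf W)\overset{\rm d}=S(\mathbf X)\wedge S(\mathbf Y)$, then $D(\mathbf W)=\min\{D(\mathbf X),D(\mathbf Y)\}$.
- **[Max]** If $S(\mathbf W)\overset{\rm d}=S(\mathbf X)\vee S(\mathbf Y)$, then $D(\mathbf W)=\max\{D(\mathbf X),D(\mathbf Y)\}$.

Each says that combining two models and then computing the index agrees with combining the two index values. We begin with the structure implied by [Mix].

**Proposition 3.** *Let $(\rho,\alpha)$ be admissible, and let $D=\mathrm{DQ}^\rho_\alpha$ satisfy* [Mix]*. There is an increasing left-continuous $\psi:\mathbb R\to[0,\infty]$, vanishing on $(-\infty,1]$, such that*
$$D(\mathbf X)=\mathbb E\left[\psi\left(\frac{S(\mathbf X)-\mathbb E[S(\mathbf X)]}{\sum_i(\rho_\alpha(X_i)-\mathbb E[X_i])}\right)\right]$$
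*whenever the denominator is positive.*

Requiring comonotonic portfolios to be undiversified forces $\psi$ to be a single step.

- **[CN] Comonotonic normalization.** $D(\mathbf X)=1$ for every comonotonic portfolio of continuous assets.

**Theorem 2** (Characterization of $\mathrm{DQ}^{\rm VaR}_\alpha$). *A regular index satisfies* [Mix] *and* [CN] *if and only if*
$$D(\mathbf X)=\frac1\alpha\,\mathbb P\Big(S(\mathbf X)>\sum_iQ(X_i)\Big)\tag{1}$$
*for some $\alpha\in(0,1)$ and a law-invariant $Q$ with $\mathrm{VaR}_\alpha\le Q\le\mathrm{VaR}_{\alpha-}$.*

With $Q=\mathrm{VaR}_\alpha$, formula (1) is $\mathrm{DQ}^{\rm VaR}_\alpha$. Apart from $\alpha$, the only freedom left is the convention for non-unique quantiles.

*Remark 1.* Suppose that, when the marginals are known, a finite index has an unbiased estimator that is a sample average. Then it satisfies [Mix]. Hence the exceedance frequency analyzed by Han, Lin and Zhao (2025) estimates the only regular index of this kind that satisfies [CN].

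For ES we need two different conditions.

- **[L] Irrelevance of lotteries.** If $G_k\ge0$ and $\mathbb P(G_k>0)\to0$, then $D(\mathbf X,-G_k)\to D(\mathbf X)$.
- **[SN] Strict normalization.** $D(X,Y,-Y)<D(X)=1$ for every continuous $X$ and non-constant $Y$.

Axiom [L] says that a gain of vanishing probability, however large, has a vanishing effect.

**Theorem 3** (Characterization of $\mathrm{DQ}^{\rm ES}_\alpha$). *An index is regular and satisfies* [Min], [L] *and* [SN] *if and only if*
$$D=g\big(\mathrm{DQ}^{\rm ES}_\alpha\big)$$
*for some $\alpha\in(0,1)$ and an increasing left-continuous $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(p)<g(1)=1$ for $p<1$.*

*Remark 2.* One calibration fixes $g$ when $\alpha\le1/2$. Let $V$ be uniform on $[-1,1]$, and let $\xi$ be an independent sign with $\mathbb P(\xi=1)=p>0$. Since $\mathrm{ES}_{p\alpha}(V+\xi V)=2(1-\alpha)=2\,\mathrm{ES}_\alpha(V)$, we have $\mathrm{DQ}^{\rm ES}_\alpha(V,\xi V)=p$. Imposing linearity on mixtures of $(V,V)$ and $(V,-V)$ alone therefore gives $D=\mathrm{DQ}^{\rm ES}_\alpha$.

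## 5 Comparison of DQ and other indices

Neither [R] nor [SC] can be dropped from Theorem 1.

The DR based on standard deviation is $\mathrm{SD}(S(\mathbf X))/\sum_i\mathrm{SD}(X_i)$, with $0/0=0$. It satisfies every axiom except [R]. Indeed, [R] would give $D(X,c\mathbf H)=0$ for large $c$, whereas this ratio is positive for non-constant $X$.

The index $D=\max\{\mathrm{DQ}^{\rm ES}_{0.5},\mathrm{DQ}^{\rm ex}_{0.1}\}$, with expectiles as in Appendix A, satisfies every axiom except [SC]. It vanishes exactly when the total is bounded by both sums of stand-alone capitals. For the hedge $(\mathbf 1_A,-\mathbf 1_A)$, these sums are $(1,0.8)$ if $\mathbb P(A)=0.5$ and $(0.2,20/41)$ if $\mathbb P(A)=0.1$. Rescale to hedges $\mathbf J$ and $\mathbf J'$ with sums $(1.25,1)$ and $(1,100/41)$. Let $X=2.1\cdot\mathbf 1_B$ with $\mathbb P(B)>0$ small. Then $D(\mathbf J,\mathbf J',X)=0$, while $D(\mathbf J,\mathbf J,X)$ and $D(\mathbf J',\mathbf J',X)$ are positive. The ranking of $\mathbf J$ and $\mathbf J'$ thus reverses.

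## 6 Conclusion

Law-invariant DQ can be characterized without a pre-specified risk measure, and the risk measure can be recovered from the index. The choice among VaR, ES and expectiles corresponds to how the index treats competing dependence models. Our results concern bounded losses and compare portfolios of all sizes. We do not treat a fixed number of assets or indices that are not law invariant.

## Appendix A. DQ based on expectiles

The expectile $\mathrm{ex}_\alpha(X)$ is the unique solution $x$ of $x-\mathbb E[X]=\theta\,\mathbb E[(X-x)_+]$, where $\theta=(1-2\alpha)/\alpha$. Let $S=S(\mathbf X)$ and $\tau=\sum_i\mathrm{ex}_\alpha(X_i)$. For $\alpha\in(0,1/2)$, Han, Lin, Wang and Wang (2024, Theorem 1) show that $\alpha\,\mathrm{DQ}^{\rm ex}_\alpha(\mathbf X)=\mathbb E[(S-\tau)_+]/\mathbb E|S-\tau|$. Hence, with $0/0=0$,
$$\frac{\mathbb E[(S-\tau)_+]}{\sum_i\mathbb E[(X_i-\mathrm{ex}_\alpha(X_i))_+]}=\frac{(1-2\alpha)\,\mathrm{DQ}^{\rm ex}_\alpha(\mathbf X)}{1-2\alpha\,\mathrm{DQ}^{\rm ex}_\alpha(\mathbf X)}.\tag{2}$$

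**Theorem 4** (Characterization of $\mathrm{DQ}^{\rm ex}_\alpha$). *An index is regular, satisfies* [Mix] *and* [Max]*, and equals one on continuous single assets if and only if it is given by* (2) *for some $\alpha\in(0,1/2)$.*

*Proof.* The right side of (2) is a continuous increasing transformation, fixing 0 and 1, of a DQ with subadditive $\rho_\alpha$. It is therefore regular. The other properties are visible from the left side.

For the converse we use the notation of Appendix B.2. Let $\mu_1,\mu_2$ be centered, finitely supported distributions on $(-\infty,\bar z)$. Since $Z_{p\mu_1}\vee Z_{p\mu_2}\overset{\rm d}=Z_{p(\mu_1\vee\mu_2)}$, Lemma 2, [Max] and (9) give
$$\int\psi\,\mathrm d(\mu_1\vee\mu_2)=\max_i\int\psi\,\mathrm d\mu_i .$$

For $J=[x-h,x+h]\subset(-\infty,\bar z)$ put $\Delta(J)=\frac12\psi(x-h)+\frac12\psi(x+h)-\psi(x)$. Given disjoint $J_1,J_2$, take a centered distribution with atoms at both midpoints. Obtain $\mu_i$ by spreading a fixed small mass from the midpoint of $J_i$ equally to its endpoints. Then $\mu_1\vee\mu_2$ performs both spreads, so $\Delta(J_1)+\Delta(J_2)=\max_i\Delta(J_i)$. Equivalently, $\min_i\Delta(J_i)=0$.

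Thus $\Delta\ge0$, and the increasing function $\psi$ is convex on $(-\infty,\bar z)$. Some continuous asset has $d>0$ and index one, so $z_0=\sup\{z:\psi(z)=0\}<\bar z$. Every interval centered at $z_0$ has $\Delta>0$, so $\Delta=0$ on all intervals in $(z_0,\bar z)$. Therefore $\psi(z)=c(z-z_0)_+$ for $z\le\bar z$, with $c>0$. Only these arguments occur in Proposition 3.

If $X$ is continuous, then $d(X)>0$. Otherwise $c\,\mathbb E[(Z(X)/t-z_0)_+]\le D(X)=1$ for all $t>0$, which fails as $t\downarrow0$. Put $Q(X)=\mathbb E[X]+z_0d(X)$. The equation $D(X)=1$ reads $d(X)=c\,\mathbb E[(X-Q(X))_+]$, and it extends to all assets by density. So $Q$ is the expectile with $\theta=cz_0$, and Proposition 3 gives (2) when $t(\mathbf X)>0$. In the remaining case all assets are constant and $D(\mathbf X)=0$. ∎

## Appendix B. Proofs of the main results

### B.1 Proofs in Section 3

Given a law-invariant MCP risk measure $\phi$, define the *net loss* $N(\mathbf X)=S(\mathbf X)-\sum_i\phi(X_i)$. For an admissible pair take $\phi=\rho_\alpha$. Then
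$$\mathrm{DQ}^\rho_\alpha(\mathbf X)=R(N(\mathbf X)),\qquad R(Y)=\tfrac1\alpha\inf\{\beta:\rho_\beta(Y)\le0\}.$$
The map $R$ is law invariant, increasing, scale invariant, and zero on $Y\le0$. If $\beta<\alpha R(Y)$, then $\rho_\beta(Y-\varepsilon)>0$ for small $\varepsilon$. Hence
$$R(Y-\varepsilon)\uparrow R(Y)\quad\text{as }\varepsilon\downarrow0.\tag{3}$$

**Proof of Theorem 1.** Let $(\rho,\alpha)$ be admissible. Axioms [I] and [S] are immediate, and [C] follows from (3). Equal totals give net losses that differ by a constant, which yields [SC].

The first two parts of [N] are immediate. If $\mathbf X\preceq S(\mathbf X)$ fails, then $\phi(S(\mathbf X))>\sum_i\phi(X_i)$, so $D(\mathbf X)\ge1$. If $\mathbf X$ is also a hedge, then $N(\mathbf X)$ is a positive constant and $D(\mathbf X)=\bar\alpha/\alpha>1$.

For [R] it suffices to find a hedge with $N(\mathbf H)=-1$. Take $X$ with $\phi(X)>\mathbb E[X]$. Let $X'$ take the values $\mathrm{VaR}_{j/m}(X)$, $0\le j<m$, on $m$ equiprobable events. Then $X'\ge_{\rm st}X$, so $\phi(X')>\mathbb E[X']$ for large $m$. The $m$ cyclic rearrangements of $X'$ form a hedge with negative net loss, which we rescale.

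Conversely, let $D$ be regular. If $D\equiv0$, take $\rho_\beta=\operatorname{ess\,sup}$ for all $\beta$. Assume from now on that $D\not\equiv0$.

*Step 1: cancellation.* The preorder $\preceq$ is preserved by positive scaling and by appending a common portfolio. Let $\sim$ be its symmetric part. By [I] and [S], constant assets can be dropped, and $(\lambda\mathbf X,\mu\mathbf X)\sim(\lambda+\mu)\mathbf X$ for $\lambda,\mu\ge0$. Applying [R] to $(\mathbf X,\mathbf W)/c$ and $(\mathbf Y,\mathbf W)/c$ gives, for $c>0$,
$$X_i\ge_{\rm st}Y_i\text{ for all }i\ \text{ and }\ S(\mathbf X)\le S(\mathbf Y)+c\quad\Longrightarrow\quad(\mathbf X,c\mathbf H)\preceq\mathbf Y.\tag{4}$$
Shift the assets of any $\mathbf W$ to be nonnegative, or nonpositive, and compare with the zero vector. This gives
$$(\mathbf W,c\mathbf H)\preceq0\quad\text{and}\quad c\mathbf H\preceq\mathbf W\quad\text{for large }c.\tag{5}$$

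Suppose $(\mathbf X,\mathbf W)\preceq(\mathbf Y,\mathbf W)$. By (5) we may enlarge $\mathbf W$ so that $\mathbf W\preceq0$. Replacing one copy at a time gives $(m\mathbf X,\mathbf W)\preceq(m\mathbf Y,\mathbf W)$ for every $m\in\mathbb N$. Hence $(\mathbf X,\mathbf W/m)\preceq\mathbf Y$, and [C] yields $\mathbf X\preceq\mathbf Y$.

*Step 2: an ordered vector space.* The equivalence classes $[\mathbf X]$, added by concatenation, form a cone with cancellation. As in Rådström (1952), their formal differences form a real vector space $\mathcal V$. Order it by declaring $[\mathbf X]-[\mathbf Y]\le0$ when $\mathbf X\preceq\mathbf Y$. This is well defined by Step 1.

Put $e=-[\mathbf H]$. By (4), $e\ge0$. By (5), every $v\in\mathcal V$ lies between $-ce$ and $ce$ for some $c$, so $e\ne0$ because $D\not\equiv0$. By [C],
$$v\le\varepsilon e\text{ for all }\varepsilon>0\quad\Longrightarrow\quad v\le0.\tag{6}$$

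If $S(\mathbf X)-S(\mathbf Y)$ is constant, then $v=[\mathbf X]-[\mathbf Y]$ is a real multiple of $e$. Indeed, [SC] and [I] make $v$ comparable with every $te$. The number $t^*=\inf\{t:v\le te\}$ is finite, and (6) gives $v=t^*e$.

*Step 3: the risk measure.* For $Y\in L^\infty$ choose portfolios $\mathbf A,\mathbf B$ with the same marginals and $S(\mathbf A)-S(\mathbf B)=Y-\mathbb E[Y]$. They exist by Lemma 1. Set
$$T(Y)=[\mathbf A]-[\mathbf B]+\mathbb E[Y]\,e .$$
For another choice $\mathbf A',\mathbf B'$, the portfolios $(\mathbf A,\mathbf B')$ and $(\mathbf B,\mathbf A')$ have the same marginals and total. They are equivalent by (4) and (6). So $T$ is well defined. It is linear, as one sees by concatenating, scaling and swapping $\mathbf A$ and $\mathbf B$, and $T(1)=e$. If $Y\le0$, then $S(\mathbf A)\le S(\mathbf B)-\mathbb E[Y]$, so (4) and (6) give $T(Y)\le0$.

By Step 2, $[X]-T(X)$ is a multiple of $e$ for each asset $X$. Write it as $-\phi(X)e$. Then
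$$[\mathbf X]=T(N(\mathbf X)),\qquad\text{so}\qquad N(\mathbf X)\le N(\mathbf Y)\ \Longrightarrow\ \mathbf X\preceq\mathbf Y.\tag{7}$$
By [I], $\phi$ is constant additive and positively homogeneous.

Let $X\ge_{\rm st}Y$ and $c=\mathbb E[X-Y]$. Write $X-Y-c=A-B$ with $A\overset{\rm d}=B$. Applying (4) and (6) to $(X,B)$ and $(Y,A)$ gives $[X]-[Y]\le T(X-Y)$, that is, $\phi(X)\ge\phi(Y)$. So $\phi$ is law invariant and MCP.

By (7), $N(\mathbf H)=-1$. Moreover, anything below a net loss is a net loss, because
$$N(\mathbf X,W,-\phi(W)\mathbf H)=N(\mathbf X)+W\quad\text{for }W\le0.\tag{8}$$

*Step 4: the class.* If no net loss has a positive essential infimum, set $\bar\alpha=\infty$. Otherwise (8) gives a hedge $\mathbf J$ with positive net loss, and we set $\bar\alpha=D(\mathbf J)$. By (7) and scaling, this is the maximum of $D$, and it is attained whenever $\operatorname{ess\,inf}N(\mathbf X)>0$. Since $D(\mathbf J)>0=D(S(\mathbf J))$, [N] gives $\bar\alpha>1$.

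Take $\alpha=1$ and $\rho_1=\phi$. For the other $\beta\in(0,\bar\alpha)$ let
$$\rho_\beta(Y)=\inf\{m:Y-m\le N(\mathbf X)\text{ for some }\mathbf X\text{ with }D(\mathbf X)\le\beta\}.$$
The choice $\mathbf X=0$ is allowed, and every allowed $\mathbf X$ has $\operatorname{ess\,inf}N(\mathbf X)\le0$. So $\rho_\beta(Y)$ lies between the essential bounds of $Y$, and $\rho_\beta$ is MCP.

For law invariance, let $Y'\overset{\rm d}=Y$ and $Y-m\le N(\mathbf X)$. Partition $\mathbb R$ into intervals $J$ of length $\varepsilon$. On $\{Y'\in J\}$ let $\mathbf X'$ have the conditional distribution of $\mathbf X$ given $Y\in J$. Then $\mathbf X'\overset{\rm d}=\mathbf X$ and $Y'-m-\varepsilon\le N(\mathbf X')$. Thus $\rho_\beta(Y')\le\rho_\beta(Y)$, and symmetry gives equality.

If $\beta>1$, single assets are allowed, so $\rho_\beta\le\phi$. If $D(\mathbf X)<1$, then $\mathbf X\preceq S(\mathbf X)$ by [N], so $\phi(N(\mathbf X))\le0$ by the identity in (7). This gives $\rho_\beta\ge\phi$ for $\beta<1$. Hence the class is decreasing. It is admissible because $\sum_i(\phi(H_i)-\mathbb E[H_i])=1$.

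Finally, let $\beta\ne1$. If $D(\mathbf X)\le\beta$, then $\rho_\beta(N(\mathbf X))\le0$. Conversely, if $\rho_\beta(N(\mathbf X))\le0$, then (7) gives $D(\mathbf X,\varepsilon\mathbf H)\le\beta$ for all $\varepsilon>0$, so $D(\mathbf X)\le\beta$ by [C]. Therefore $D=\mathrm{DQ}^\rho_1$. ∎

**Proof of Proposition 1.** For a coherent class, both properties follow from subadditivity. Conversely, the first property and (7) make $\phi$ subadditive. The second makes each set $\{D\le\beta\}$ closed under concatenation, so the other $\rho_\beta$ of Step 4 are subadditive. The class used for $D\equiv0$ is coherent. ∎

**Proof of Proposition 2.** Choose hedges $\mathbf H,\mathbf H'$ with net loss $-1$ in the respective representations. Both satisfy [R], so Step 2 gives $[\mathbf H']=\lambda[\mathbf H]$ with $\lambda>0$.

Write $X-\mathbb E[X]=A-B$ with $A\overset{\rm d}=B$, and let $a=\rho_\alpha(X)-\mathbb E[X]$. The portfolios $(X,B,a_-\mathbf H)$ and $(A,a_+\mathbf H)$ have the same net loss. Hence $[X]+[B]-[A]=a[\mathbf H]$. The same identity for $\rho'$ proves the first claim. The second then follows from $\mathbf H'\sim\lambda\mathbf H$ and
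$$\rho_{p\alpha+}(X)-\rho_\alpha(X)=\inf\{t\ge0:D(X,t\mathbf H)\le p\}.\qquad∎$$

### B.2 Proofs in Section 4

Fix an admissible representation of $D$, with $\phi$, $N$, $R$ as above and $N(\mathbf H)=-1$. Put
$$d=\phi-\mathbb E,\qquad Z(\mathbf X)=S(\mathbf X)-\mathbb E[S(\mathbf X)],\qquad t(\mathbf X)=\sum_id(X_i),$$
so that $N=Z-t$.

We use two approximations. First, if $X=\mathrm{VaR}_U(X)$, then $X-U/k$ is continuous, so continuous assets are dense in $L^\infty$. Second, extend $u\mapsto\mathrm{VaR}_u(X)$ by its limits outside $(0,1)$, average it over $[u-1/k,u]$, and add $(1-u)/k$. This gives assets $X_k\ge_{\rm st}X$ with continuous, strictly decreasing quantile functions, with $\mathbb E[X_k]\to\mathbb E[X]$ and $\mathrm{VaR}_u(X_k)\to\mathrm{VaR}_{u-}(X)$. The symmetric construction from below has limit $\mathrm{VaR}_u(X)$. In particular, some asset with such a quantile function has $d>0$.

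Call $Y$ *feasible* if it has the distribution of a net loss. Call it *strictly feasible* if $Y+\delta$ is feasible for some $\delta>0$. By (8), both properties pass to stochastically smaller variables. The next lemma transfers the axioms from portfolios to $R$. Its averaging idea appears in Mao and Wang (2015), and Lemma 1 removes the approximation error.

**Lemma 2.** *If $Y$ is strictly feasible and $Y_1,\dots,Y_k\le_{\rm cx}Y$, there are portfolios with common marginals whose net losses are distributed as $Y_1,\dots,Y_k$. Each $Y_j$ is strictly feasible.*

*Proof.* Let $N(\mathbf X)\overset{\rm d}=Y+\delta$ and $\varepsilon=\delta/(8k)$. Fix a positive integer $m\ge2\|N(\mathbf X)\|/\varepsilon$. For a given $j$, Strassen's theorem provides $\mathbf X'\overset{\rm d}=\mathbf X$ and $V_j\overset{\rm d}=Y_j+\delta$ with $\mathbb E[N(\mathbf X')\mid V_j]=V_j$.

Partition the space into finitely many events $C\in\sigma(V_j)$ on which $V_j$ varies by at most $\varepsilon$. Split each $C$ into equiprobable events $C_1,\dots,C_m$ ordered by the value of $N(\mathbf X')$. On $C_i$, let $\mathbf X^l$ have the conditional distribution of $\mathbf X'$ given $C_{i+l}$, with indices modulo $m$. Then $\mathbf X^l\overset{\rm d}=\mathbf X$, so the marginals of $\mathbf Y^j=(\mathbf X^1,\dots,\mathbf X^m)/m$ do not depend on $j$.

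The ranges of $N(\mathbf X')$ on $C_1,\dots,C_m$ have total length at most $2\|N(\mathbf X)\|$. Hence, on $C$, the variable $N(\mathbf Y^j)$ is within $\varepsilon$ of $\mathbb E[N(\mathbf X')\mid C]$, and so within $2\varepsilon$ of $V_j$. By Lemma 1, $V_j-N(\mathbf Y^j)=A_j-B_j$ with $A_j\overset{\rm d}=B_j$ and $\|B_j\|\le4\varepsilon$.

Append $k$ pairs to $\mathbf Y^j$. The $j$th pair is $(A_j,-B_j)$, and the $i$th is $(B_i,-B_i)$ for $i\ne j$. The resulting portfolios have common marginals and net losses $V_j-\eta$, where $\eta=\sum_i(\phi(B_i)+\phi(-B_i))\le\delta$. Appending $(\delta-\eta)\mathbf H$ proves the first claim. Applying it to $Y+\delta/2$ proves the second. ∎

**Proof of Proposition 3.** Let $\mathcal M$ be the cone of finitely supported finite measures with zero first moment. For $\mu\in\mathcal M$ and $p\mu(\mathbb R)\le1$, let $Z_{p\mu}$ have distribution $p\mu+(1-p\mu(\mathbb R))\delta_0$. Let $\mathcal M_0$ consist of those $\mu$ for which $Z_{p\mu}-1$ is strictly feasible for some $p>0$.

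By Lemma 2 and [Mix], $R$ is affine on the distributions below a strictly feasible variable in convex order. If $\nu\le\mu$ are both in $\mathcal M$, then $Z_{p\nu}\le_{\rm cx}Z_{p\mu}$ by Jensen's inequality. Since $R(-1)=0$, the number $f(\mu)=R(Z_{p\mu}-1)/p$ does not depend on the choice of such $p$, and $f$ is positively homogeneous. The equal mixture of $Z_{p\mu}$ and $Z_{p\nu}$ is $Z_{p(\mu+\nu)/2}$. Hence $f(\mu+\nu)=f(\mu)+f(\nu)$ whenever $\mu+\nu\in\mathcal M_0$.

Let $\bar z$ be the supremum of all support points of members of $\mathcal M_0$. Nonpositive variables are feasible, so $\bar z\ge1$. We claim that $\mathcal M_0$ consists exactly of the members of $\mathcal M$ supported in $(-\infty,\bar z)$.

One inclusion holds because strict feasibility of $Z-1$ survives a small dilation of $Z$. For the other, let $\nu$ be supported in $(-\infty,\bar z)$. Choose a centered $Z$, with $Z-1+\delta$ strictly feasible for some $\delta>0$, that has an atom $z>0$ above the support of $\nu$. Let $Z'$ equal $z$ with probability $r$ and $-rz/(1-r)$ otherwise. For small $r$ and then small $p$, we have $Z'\le_{\rm cx}Z$ and $Z_{p\nu}\le_{\rm st}Z'+\delta$. So $\nu\in\mathcal M_0$.

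Define $\psi(z)=f(\delta_z+z\delta_{-1})$ for $0<z<\bar z$, and $\psi(z)=0$ for $z\le0$. Note that $f$ vanishes on measures supported in $(-\infty,1)$. Split $\mu\in\mathcal M_0$ into its restrictions $\mu_+$ and $\mu_-$ to $(0,\infty)$ and $(-\infty,0]$, and let $a=\int z\,\mathrm d\mu_+$. Additivity applied to
$$\mu+(a\delta_{-1}+2a\delta_{1/2})=(\mu_++a\delta_{-1})+(\mu_-+2a\delta_{1/2})$$
gives
$$f(\mu)=f(\mu_++a\delta_{-1})=\int\psi\,\mathrm d\mu.\tag{9}$$

For $\mu=\delta_z+z\delta_{-1}$, small $p$ and $t\ge1$, (9) gives $R(Z_{p\mu}-t)=p\psi(z/t)$. Monotonicity of $R$ and (3) show that $\psi$ is increasing and left-continuous. Extend it by $\psi(\bar z-)$ on $[\bar z,\infty)$.

Now let $N=N(\mathbf X)$ and $t=t(\mathbf X)>0$. The simple variables $Y_k=2^{-k}(\lfloor2^kN\rfloor-1)$ are strictly feasible and increase uniformly to $N$. Also $t_k=-\mathbb E[Y_k]\downarrow t$. By (9), $R(Y_k)=\mathbb E[\psi(1+Y_k/t_k)]$. Using (3) and monotone convergence, we get $R(N)=\mathbb E[\psi(1+N/t)]$, as required. Since $1+Y_k/t_k<\bar z$, we also have $Z(\mathbf X)/t\le\bar z$. ∎

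**Proof of Theorem 2.** Formula (1) clearly satisfies [Mix]. Comonotonic continuous assets are strictly decreasing functions of a common uniform $U$. The event in (1) is then $\{U<\alpha\}$ up to a null set, which gives [CN].

For the converse, let $\mathcal Q$ be the cone of continuous, strictly decreasing functions on $[0,1]$ with integral zero. Identify $q\in\mathcal Q$ with the asset $q(U)$. Put $\Psi(q)=\int_0^1\psi(q(u))\,\mathrm du$ and $\mathcal Q_1=\{q\in\mathcal Q:d(q)=1\}$, which is nonempty. By [CN] and Proposition 3, $\Psi=1$ on $\mathcal Q_1$, and
$$\Psi\Big(\frac{q+q'}{d(q)+d(q')}\Big)=1\quad\text{whenever }d(q)+d(q')>0.\tag{10}$$
In particular, $z_0=\max\{z:\psi(z)=0\}$ is finite and at least one.

*Step 1: $\Psi(q)=1$ implies $q\in\mathcal Q_1$.* Here $q(1)<0<z_0<q(0)$. For $0<t<1$ we have $\psi(q/t)\ge\psi(q)$, strictly on $\{tz_0<q<z_0\}$, so $\Psi(q/t)>1$. Likewise $\Psi(q/t)<1$ for $t>1$.

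If $d(q)>1$, this contradicts $\Psi(q/d(q))=1$. If $d(q)<1$, take $\max\{d(q),0\}<t<1$. Then $\Psi(q/t)=D(q,(t-d(q))\mathbf H)\le D(q)=1$, again a contradiction.

*Step 2: all members of $\mathcal Q_1$ cross $z_0$ at the same point.* Suppose $q_0,q_1\in\mathcal Q_1$ cross it at $a_0$ and $a_1$, with $a_1<a_0$. Raise $q_1$ strictly on $(a_1,a_0)$, keeping it continuous and strictly decreasing. Then subtract a multiple of $(u-a_0)_+$ to restore the zero integral. The result $q_2\in\mathcal Q$ satisfies $\psi(q_2)=\psi(q_1)$, so $q_2\in\mathcal Q_1$ by Step 1.

By (10), both $r_j=(q_0+q_j)/2$, $j=1,2$, have $\Psi(r_j)=1$. On $[a_0,1]$ both are at most $z_0$, and on $[0,a_0]$ we have $r_2\ge r_1$. The function $r_1$ crosses $z_0$ inside $(a_1,a_0)$, and just to the right of that point $r_1<z_0<r_2$. Hence $\Psi(r_2)>\Psi(r_1)$, a contradiction. Call the common crossing point $\alpha\in(0,1)$.

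*Step 3: identification of $d$ and $\psi$.* Let $q\in\mathcal Q$ and $q_0\in\mathcal Q_1$. For large $M$, (10) and Step 1 give $(Mq_0+q)/(M+d(q))\in\mathcal Q_1$. Evaluating at $\alpha$ gives
$$d(q)=q(\alpha)/z_0.\tag{11}$$

Every continuous, strictly decreasing function on $[0,\alpha]$ ending at $z_0$ therefore extends to a member of $\mathcal Q_1$. So it satisfies $\int_0^\alpha\psi(q)=1$. Given $z_0<z<z'$, choose two such functions $q\le q'$ with $q(0)<z$ and $q'(0)>z'$. Then $\psi(q)=\psi(q')$ almost everywhere, so $\psi(z)=\psi(z')$. Thus $\psi=\alpha^{-1}\mathbf 1_{(z_0,\infty)}$.

Put $Q=\mathbb E+z_0d$. Monotonicity of $\phi$, (11) and the quantile approximations give $\mathrm{VaR}_\alpha\le Q\le\mathrm{VaR}_{\alpha-}$. It remains to prove, for every centered $Z$ and real $t$, that
$$R(Z-t)=\mathbb P(Z>z_0t)/\alpha.\tag{12}$$
By (11), some asset has $d<0$. Lemma 2 then makes a positive constant feasible, so every variable is strictly feasible. Proposition 3 gives (12) for $t>0$, and (3) gives it for $t=0$.

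*Step 4: negative $t$.* Any two bounded centered distributions have a common upper bound in convex order. Put $\pi(Z)=\mathbb P(Z>-z_0)$. By Lemma 2 and [Mix],
$$\Gamma(Z)=R(Z+1)-\pi(Z)/\alpha$$
is finite and affine on centered distributions.

The distributions of members of $\mathcal Q$ are the centered continuous distributions whose support is a compact interval. They form a convex set on which $\pi$ takes values on both sides of $\alpha$. On this set, $\pi=\alpha$ implies $d=-1$ by (11), and hence $\Gamma=0$ by [CN]. It follows that $\Gamma=c(\pi-\alpha)$ on $\mathcal Q$ for a constant $c$.

For $q\in\mathcal Q$ and $t<0$, scaling and monotonicity give
$$\frac{\mathbb P(q>z_0t)}\alpha+c\big(\mathbb P(q>z_0t)-\alpha\big)=R(q-t)\ge R(q)=\frac{\mathbb P(q>0)}\alpha .$$
Letting $t\uparrow0$ gives $c(\mathbb P(q>0)-\alpha)\ge0$ for all $q$, so $c=0$.

Mixing a centered continuous $Z$ with a wide symmetric uniform distribution gives a member of $\mathcal Q$. So $\Gamma(Z)=0$, and (12) holds for all continuous $Z$. In terms of $Y=Z-t$, it reads $\alpha R(Y)=\mathbb P(Y+(z_0-1)\mathbb E[Y]>0)$. Both sides converge along continuous variables increasing uniformly to an arbitrary $Y$. This proves (12) in general. ∎

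**Proof of Theorem 3.** Let $b(Y)=\inf\{u\in(0,1):K_Y(u)\le0\}$, with $\inf\varnothing=1$. This is a version of the buffered probability of exceedance (Mafusalov and Uryasev, 2018). It satisfies (3), and
$$\alpha\,\mathrm{DQ}^{\rm ES}_\alpha(\mathbf X)=b\Big(S(\mathbf X)-\sum_i\mathrm{ES}_\alpha(X_i)\Big).$$

Suppose $D=g(\mathrm{DQ}^{\rm ES}_\alpha)$. Regularity follows from Theorem 1, subadditivity of ES and the assumptions on $g$. Axiom [Min] holds because $b(Y\wedge Y')=\min\{b(Y),b(Y')\}$. Axiom [SN] holds because $\mathrm{ES}_\alpha(Y)+\mathrm{ES}_\alpha(-Y)>0$ for non-constant $Y$, and $u\mapsto\mathrm{ES}_u(X)$ is continuous and strictly decreasing for continuous $X$.

For [L], put $p_k=\mathbb P(G_k>0)$. Then $\mathrm{ES}_\alpha(-G_k)=0$ for large $k$, and $\mathrm{VaR}_u(Y-G_k)\ge\mathrm{VaR}_{u+p_k}(Y)$. So $b(Y-G_k)$ tends to $b(Y)$ from below, and left-continuity of $g$ gives [L].

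We now prove the converse. By Lemma 2 and [Min], $Y'\le_{\rm cx}Y$ implies $R(Y')\le R(Y)$ when $Y$ is strictly feasible. By [SN] and scaling,
$$D(X,c\mathbf H)<D(X)=1\quad\text{for continuous }X\text{ and }c>0.\tag{13}$$
It follows that $d\ge0$. Otherwise, for some continuous $X$ and $c>0$, the strictly feasible variable $N(X)-c$ would have positive mean. Positive constants maximize $R$, so $R(N(X)-c)$ would be maximal, contradicting (13).

*Step 1: lotteries fix the weight of the mean.* Let $G_k$ equal $k$ with probability $1/k$ and zero otherwise, and put $\lambda_k=d(-G_k)\le1$. Pass to a subsequence with $\lambda_k\to\lambda\in[-\infty,1]$. We claim that $\lambda>0$.

Take a continuous $X$ with $d(X)=2$, and let $s=\|Z(X)\|$. Since $K_{Z(X)}(u)\le s\min\{u,1-u\}$, we have $Z(X)\le_{\rm cx}s(1-G_k)$ for $k\ge2$. If $\lambda\le0$, then $t(\mathbf H,-sG_k)=1+s\lambda_k<2$ for large $k$. Axiom [L] then gives the contradiction
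$$1=R(Z(X)-2)\le R(s(1-G_k)-2)\le D(\mathbf H,-sG_k)\to0 .$$

Define
$$\widetilde N(\mathbf X)=Z(\mathbf X)-t(\mathbf X)/\lambda,\qquad \widetilde R(Y)=R\big(Y-(1-\lambda)\mathbb E[Y]\big).$$
Then $D=\widetilde R\circ\widetilde N$. The map $\widetilde R$ is law invariant and scale invariant, and $\widetilde R(Y-\varepsilon)\uparrow\widetilde R(Y)$ as $\varepsilon\downarrow0$.

*Step 2: min-stability without equal means.* Fix $\mathbf X$ and let
$$\mathcal Y(\mathbf X)=\{Y:Y+\varepsilon\le_{\rm icx}\widetilde N(\mathbf X)\text{ for some }\varepsilon>0\}.$$
We show that, on this set, $\widetilde R$ is increasing in $\le_{\rm icx}$ and
$$\widetilde R(Y_1\wedge Y_2)=\min\{\widetilde R(Y_1),\widetilde R(Y_2)\}.\tag{14}$$

For $s\ge0$ write $Y^{k,s}=Y-sG_k$, with $G_k$ placed on an event where $Y$ is smallest. Then $K_{Y^{k,s}}(u)=K_Y(u)-s(1-k(1-u))_+$. Comparing slopes on $[1-1/k,1]$ gives
$$Y'\le_{\rm icx}Y\ \text{ and }\ s=\mathbb E[Y-Y']\quad\Longrightarrow\quad Y'\le_{\rm cx}Y^{k,s}\text{ for large }k.\tag{15}$$

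Take finitely many $Y_j\in\mathcal Y(\mathbf X)$ with a common mean $m$ and a common $\varepsilon$. Let $s=\mathbb E[\widetilde N(\mathbf X)]-m-\varepsilon\ge0$. By (15), $Y_j-m\le_{\rm cx}Z(\mathbf X,-sG_k)$ for large $k$. Moreover, $t(\mathbf X,-sG_k)\to-\lambda m-\lambda\varepsilon$, so $Z(\mathbf X,-sG_k)+\lambda m$ is eventually strictly feasible. Lemma 2 supplies portfolios with common marginals and $\widetilde N\overset{\rm d}=Y_j$. By [Min], both claims hold for variables with equal means.

In particular, each $Y\in\mathcal Y(\mathbf X)$ is distributed as $\widetilde N(\mathbf X')$ for some $\mathbf X'$. We have $\widetilde N(\mathbf X',-sG_k)\overset{\rm d}=Y^{k,s}+s(1-\lambda_k/\lambda)$, and the last constant tends to zero. Apply [L] to $Y$, and then to $Y-\varepsilon$ with $\varepsilon\downarrow0$. This yields
$$\limsup_k\widetilde R(Y^{k,s}-\varepsilon)\le\widetilde R(Y)\le\liminf_k\widetilde R(Y^{k,s})\quad\text{for all }\varepsilon>0.\tag{16}$$

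If $Y'\le_{\rm icx}Y$, then (15), the equal-mean case and (16) give $\widetilde R(Y'-\varepsilon)\le\widetilde R(Y)$. This proves monotonicity, and hence "$\le$" in (14). For the reverse inequality assume $s=\mathbb E[Y_1-Y_2]\ge0$. Then
$$\widetilde R(Y_1\wedge Y_2)\ge\widetilde R(Y_1^{k,s}\wedge Y_2)=\min\{\widetilde R(Y_1^{k,s}),\widetilde R(Y_2)\},$$
and (16) completes the proof of (14).

*Step 3: the index depends only on $b$.* We claim that
$$b(\widetilde N(\mathbf X))\le b(\widetilde N(\mathbf X'))\quad\Longrightarrow\quad D(\mathbf X)\le D(\mathbf X').\tag{17}$$
Let $\beta=b(\widetilde N(\mathbf X))$ and $Y=\widetilde N(\mathbf X)-2\varepsilon$. If $\beta=0$, then $Y\le-2\varepsilon$. Monotonicity on $\mathcal Y(0)$ gives $\widetilde R(Y)=0$, and so $D(\mathbf X)=0$.

Let $\beta>0$. Choose $r>1$ so close to one that $rY$ and $Y/r$ belong to $\mathcal Y(\mathbf X)$. Put $Y_j=(r^jY)\wedge(r^{-j}Y)$. Then $Y_j\le_{\rm icx}Y$, so $rY_j$ and $Y_j/r$ also belong to $\mathcal Y(\mathbf X)$. Since $Y_{j+1}=(rY_j)\wedge(Y_j/r)$, (14) and scale invariance give
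$$\widetilde R(Y_j)=\widetilde R(Y)\quad\text{for all }j.$$

We have $K_Y(\beta)\le-2\varepsilon\beta$; when $\beta=1$ this uses $d\ge0$. Choose $u_0\in(0,\beta)$ with $K_Y(u_0)<0$. As $u_0<b(\widetilde N(\mathbf X'))$, some $Y'=\widetilde N(\mathbf X')-\varepsilon'$ with $\varepsilon'>0$ has $\mathrm{ES}_{u_0}(Y')>0$. By concavity,
$$K_{Y_j}(u)\le r^{-j}\|Y\|u\ \text{ and }\ K_{Y'}(u)\ge u\,\mathrm{ES}_{u_0}(Y')\ \text{ on }[0,u_0],\qquad K_{Y_j}\le r^jK_Y(u_0)\ \text{ on }[u_0,1].$$
So $Y_j\le_{\rm icx}Y'$ for large $j$. Monotonicity on $\mathcal Y(\mathbf X')$ gives $\widetilde R(Y)=\widetilde R(Y_j)\le\widetilde R(Y')\le D(\mathbf X')$. Letting $\varepsilon\downarrow0$ proves (17).

*Step 4: the level.* Suppose continuous assets $X,X'$ had $b(\widetilde N(X'))<b(\widetilde N(X))$. For small $c>0$, (17) would give $1=D(X')\le D(X,c\mathbf H)$, contradicting (13). So $b(\widetilde N(X))$ has a common value $\alpha$ on continuous assets. It is positive because $D(X)\ne0$. It is less than one because some continuous $X$ has $d(X)>0$.

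Thus $\mathrm{ES}_\alpha(\widetilde N(X))=0$, that is, $d(X)=\lambda(\mathrm{ES}_\alpha(X)-\mathbb E[X])$. By density this holds for every asset. Hence $b(\widetilde N(\mathbf X))=\alpha\,\mathrm{DQ}^{\rm ES}_\alpha(\mathbf X)$, and (17) gives $D=g(\mathrm{DQ}^{\rm ES}_\alpha)$ with $g$ increasing and $g(0)=0$.

For continuous $X$, the map $c\mapsto\mathrm{DQ}^{\rm ES}_\alpha(X,c\mathbf H)$ is continuous and decreases strictly from one until it reaches zero. So $g$ is defined on all of $[0,1]$. It is left-continuous by (3), and $g(p)<g(1)=1$ for $p<1$ by (13). ∎
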